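\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}

\begin{document}
\title{HMC: finding the acceptance rate for Gaussian targets by means of a shear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calvo, Sanz-Alonso and Sanz-Serna proved two theorems on Hamiltonian Monte Carlo for Gaussian targets: an arctangent formula for the expected acceptance rate in one dimension and a normal limit for the energy error in high dimension. We obtain both, in full, from one short argument. An area-preserving linear map of the plane is a shear when written in suitable orthonormal bases. It follows that, in every dimension, the energy error is exactly \(\N(V,2V)\) conditionally on a weighted sum \(V\) of squares of standard normal variables. The first theorem then amounts to measuring an angle and the second to bounding the variance of \(V\). No central limit theorem, characteristic function or higher moment of the energy error is needed.
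\end{abstract}
{\small{\bf Keywords:} Hamiltonian Monte Carlo, acceptance rate, energy error, shear, random walk Metropolis.}

\section{Introduction}

Hamiltonian Monte Carlo (HMC), which goes back to \citet{duane}, moves through the state space by following Hamilton's equations with a numerical integrator. The integrator does not conserve energy exactly, and the error \(\Delta H\) fixes the probability \(a=\min(1,e^{-\Delta H})\) that the move is accepted. The user of the algorithm cares about \(\E(a)\), whereas integrators such as those of \citet{blanes} are tuned to make \(\E(\Delta H)\) small. One therefore needs to know how the two expectations are related.

For Gaussian targets the relation is described by the two main theorems of \citet{calvo}. The first expresses \(\E(a)\) as an explicit decreasing function of \(\E(\Delta H)\) in one dimension. The second states that, if \(\E(\Delta H)\to\mu\) as the dimension grows and the contributions of the individual components become uniformly small, then the law of \(\Delta H\) tends to \(\N(\mu,2\mu)\) and \(\E(a)\to2\Phi(-\sqrt{\mu/2})\), where \(\Phi\) is the standard normal distribution function. This limiting expression is due to \citet{gupta}. \citet{kennedy} derived it for uncoupled harmonic oscillators from an asymptotic expansion of the characteristic function of \(\Delta H\), and \citet{beskos} proved it for products of identical, not necessarily Gaussian, factors. Among later contributions, \citet{song} give an analogue of the univariate result for samplers related to Langevin dynamics, and \citet{dobson} study optimal scaling through the symmetries that reversibility and conservation of volume impose on \(\Delta H\).

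\citet{calvo} prove their theorems by separate computations. For the first, they use time-reversibility to show that \(\E(a)=2\,\prob(\Delta H<0)\), find the coefficients of the quadratic form \(\Delta H\) and an identity for its discriminant, and work out the angle between the two lines where the form vanishes. For the second, they compute the moments of \(\Delta H\) up to order four, verify Lyapunov's condition and invoke the central limit theorem for triangular arrays. In this note all those steps are replaced by a single choice of coordinates.

Section~\ref{sec:HMC} fixes the notation and the class of integrators.

Section~\ref{sec:mu} contains the proofs. Lemma~\ref{le:shear} provides the coordinates and Lemma~\ref{le:law} reads off the exact law of \(\Delta H\). Theorems~\ref{th:uni} and~\ref{th:multi}, numbered as in \citet{calvo}, then take a few lines each. The section ends with bounds valid in every dimension (Theorem~\ref{th:finite}), which are a by-product and play no part in the preceding proofs.

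Some words on attribution and scope are in order. Lemma~\ref{le:shear} is a classical fact in the kinematics of plane deformations, see e.g.\ \citet{boulanger}. It turns \(\Delta H\) into the energy increment of a \emph{random walk} Metropolis step. For that algorithm, averaging over the proposed jump is a known route to exact and limiting acceptance rates; the work closest to our argument is \citet{sherlock}. The same type of mixture representation is used by \citet{gaunt} for products of correlated normal variables. Our contribution is the reduction of HMC to the random walk computation, which to our knowledge has not been noted before. None of these works is needed to follow the proofs. We make no claims about non-Gaussian targets.

\section{Hamiltonian Monte Carlo}
\label{sec:HMC}

We adopt the setting of \citet[Section~5]{calvo}. The target is a centered Gaussian distribution on \(\R^d\) with nonsingular covariance, and the mass matrix is the identity. In the principal axes of the covariance, the positions \(\theta_\ell\) have standard deviations \(\sigma_\ell>0\). If \(p_\ell\) are the corresponding momenta, the energy is, up to an additive constant,
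\[
H=\frac12\sum_{\ell=1}^d|z_\ell|^2,\qquad z_\ell=(\theta_\ell/\sigma_\ell,\;p_\ell)\in\R^2 ,
\]
with \(|\cdot|\) the Euclidean norm. All probabilities and expectations refer to the chain \emph{at stationarity}, where the \(z_\ell\) are independent standard normal vectors.

Our only assumption on the integrator is that an integration leg has the form
\begin{equation}\label{eq:leg}
z_\ell\mapsto\Psi_\ell z_\ell,\qquad |\det\Psi_\ell|=1,\qquad \ell=1,\dots,d,
\end{equation}
for some nonrandom real \(2\times2\) matrices \(\Psi_\ell\). The energy error and the acceptance probability are
\[
\Delta H=\sum_{\ell=1}^d\Delta H_\ell,\qquad
\Delta H_\ell=\frac12\big(|\Psi_\ell z_\ell|^2-|z_\ell|^2\big),\qquad
a=\min\big(1,e^{-\Delta H}\big).
\]

The theorems of \citet{calvo} concern volume-preserving, time-reversible integrators for which \(L\) time-steps of length \(\epsilon\) act in this way with
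\[
\Psi_\ell=\begin{pmatrix}\cos(L\alpha)&\chi\sin(L\alpha)\\ -\chi^{-1}\sin(L\alpha)&\cos(L\alpha)\end{pmatrix},
\]
where \(\alpha\) and \(\chi\) depend on the integrator and on \(\epsilon/\sigma_\ell\). This matrix has determinant one, so \eqref{eq:leg} includes all their cases. It also holds for leapfrog and the other splitting integrators outside their stability intervals, since each kick and each drift has determinant one.

\section{Expected acceptance rate vs.\ expected energy error}
\label{sec:mu}

\subsection{A formula for the law of the energy error}

We begin with the geometry.

\begin{lemma}\label{le:shear}
If \(\Psi\) is a real \(2\times2\) matrix with \(|\det\Psi|=1\), there are an orthonormal basis \(e,f\) of \(\R^2\) and a real number \(k\) such that
\[
|\Psi(xe+yf)|^2=(x+ky)^2+y^2,\qquad x,y\in\R.
\]
\end{lemma}
\emph{Proof.} The unit circle and its image under \(\Psi\) are concentric and enclose equal areas, so they meet. Hence there is a unit vector \(e\) for which \(e'=\Psi e\) is a unit vector. Complete these vectors to orthonormal bases \(e,f\) and \(e',f'\), and write \(\Psi f=ke'+cf'\). Then \(\Psi(xe+yf)=(x+ky)e'+cyf'\) and \(|c|=|\det\Psi|=1\). \(\square\)
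\medskip

The point of these coordinates is that \(x^2\) cancels in the energy error, which is then an affine function of \(x\). In what follows \(Z,Y_1,Y_2,\dots\) denote independent standard normal variables.

\begin{lemma}\label{le:law}
Assume \eqref{eq:leg}. The numbers \(\mu_\ell=\E(\Delta H_\ell)\) are nonnegative and, with
\[
V=\sum_{\ell=1}^d\mu_\ell Y_\ell^2,
\]
the energy error \(\Delta H\) has the law of \(V+\sqrt{2V}\,Z\). Moreover
\begin{equation}\label{eq:acc}
\E(a)=\E\Big(2\Phi\big(-\sqrt{V/2}\big)\Big)=\prob\big(|Z|>\sqrt{V/2}\big).
\end{equation}
\end{lemma}
\emph{Proof.} Apply Lemma~\ref{le:shear} to each \(\Psi_\ell\) and write \(z_\ell=X_\ell e_\ell+Y_\ell f_\ell\). As the bases are orthonormal, these \(2d\) coordinates are independent and standard normal. We have
\begin{equation}\label{eq:walk}
\Delta H_\ell=\frac12(X_\ell+k_\ell Y_\ell)^2-\frac12X_\ell^2=k_\ell Y_\ell X_\ell+\frac12k_\ell^2Y_\ell^2 ,
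\end{equation}
so that \(\mu_\ell=k_\ell^2/2\). Given \(Y_1,\dots,Y_d\), the sum \(\Delta H\) is therefore normal with mean \(V\) and variance \(\sum_\ell k_\ell^2Y_\ell^2=2V\). This identifies its law.

If \(\zeta\sim\N(v,2v)\) with \(v>0\), the density \(q(u)\propto\exp(-(u-v)^2/(4v))\) satisfies \(e^{-u}q(u)=q(-u)\). Thus
\begin{equation}\label{eq:gauss}
\E\big(\min(1,e^{-\zeta})\big)=\int_{-\infty}^0q(u)\,du+\int_0^\infty q(-u)\,du=2\Phi\big(-\sqrt{v/2}\big).
\end{equation}
For \(v=0\) the first and last expressions both equal \(1\). Setting \(v=V\) and averaging over the \(Y_\ell\) gives the first equality in \eqref{eq:acc}. The second holds because \(2\Phi(-t)=\prob(|Z|>t)\) for \(t\ge0\) and \(Z\) is independent of \(V\). \(\square\)
\medskip

The integral \eqref{eq:gauss} is standard \citep{gupta,roberts}, and the original proof of Theorem~\ref{th:multi} needs it too.

\subsection{Univariate Gaussian targets}

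For \(d=1\) the probability in \eqref{eq:acc} is given by an angle.

\begin{theorem}\label{th:uni}
Consider HMC at stationarity for a univariate Gaussian target. For every integrator, step-length and number of time-steps for which \eqref{eq:leg} holds,
\[
\E(a)=1-\frac2\pi\arctan\sqrt{\frac{\E(\Delta H)}{2}}.
\]
\end{theorem}
\emph{Proof.} Put \(s=\sqrt{\E(\Delta H)/2}\). By \eqref{eq:acc}, \(1-\E(a)=\prob(|Z|\le s|Y_1|)\). In the \((Y_1,Z)\) plane this event consists of two opposite sectors, each of angle \(2\arctan s\). Since the law of \((Y_1,Z)\) is invariant under rotations, its probability is \(4\arctan(s)/(2\pi)\). \(\square\)
\medskip

The middle expression in \eqref{eq:walk} is the energy increment of the random walk Metropolis proposal \(X\mapsto X+kY\) for a standard normal target. That algorithm is known to accept at the rate \((2/\pi)\arctan(2/|k|)\) \citep[equation~(10)]{sherlock}, and Theorem~\ref{th:uni} is the same formula with \(k^2=2\,\E(\Delta H)\). In the same way, \eqref{eq:acc} corresponds to the Gaussian case of Theorem~1 in that reference.

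\subsection{Multivariate Gaussian targets}

Now take one Gaussian target on \(\R^d\) for each \(d=1,2,\dots\), and add a subscript \(d\) to the quantities above. The covariance, the integrator, the step-length and the duration of the leg may depend on \(d\) in any way, provided that \eqref{eq:leg} holds for each \(d\).

\begin{theorem}\label{th:multi}
Suppose that, as \(d\to\infty\),
\[
M_d:=\max_{1\le\ell\le d}\E(\Delta H_{d,\ell})\to0,\qquad \E(\Delta H_d)\to\mu\in[0,\infty).
\]
Then, at stationarity:
\begin{itemize}
\item \(\Delta H_d\) converges in distribution to \(\N(\mu,2\mu)\).
\item \(\E(a_d)\to2\Phi(-\sqrt{\mu/2})\).
\end{itemize}
\end{theorem}
\emph{Proof.} The variables \(V_d=\sum_\ell\mu_{d,\ell}Y_\ell^2\) of Lemma~\ref{le:law} satisfy
\[
\E(V_d)=\E(\Delta H_d)\to\mu,\qquad
\operatorname{Var}(V_d)=2\sum_{\ell=1}^d\mu_{d,\ell}^2\le2M_d\,\E(\Delta H_d)\to0 .
\]
By Chebyshev's inequality, \(V_d\to\mu\) in probability. Hence \(V_d+\sqrt{2V_d}\,Z\) tends to \(\mu+\sqrt{2\mu}\,Z\) in probability, which gives the first item. The second follows from \eqref{eq:acc}, as \(2\Phi(-\sqrt{v/2})\) is a bounded continuous function of \(v\ge0\). \(\square\)
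\medskip

The case \(\mu=0\), where \(\N(0,0)\) is the point mass at the origin, requires no separate treatment. The proof of the two theorems of \citet{calvo} is now complete.

\subsection{Bounds for a fixed dimension}

Because \eqref{eq:acc} is exact, it also describes what happens between \(d=1\) and the limit. The acceptance rate always lies between the curves of Theorems~\ref{th:uni} and~\ref{th:multi}, and its distance to the lower curve may be estimated explicitly.

\begin{theorem}\label{th:finite}
Assume \eqref{eq:leg} and \(m:=\E(\Delta H)>0\), and set \(g(v)=2\Phi(-\sqrt{v/2})\). For every \(d\),
\begin{equation}\label{eq:between}
g(m)\le\E(a)\le1-\frac2\pi\arctan\sqrt{\frac m2}
\end{equation}
and
\begin{equation}\label{eq:rate}
\E(a)-g(m)\le2\big(1-g(m)\big)\sum_{\ell=1}^d\Big(\frac{\mu_\ell}{m}\Big)^2 .
\end{equation}
\end{theorem}
\emph{Proof.} By \eqref{eq:acc}, \(\E(a)=\E(g(V))\), where \(V>0\) almost surely, \(\E(V)=m\) and \(\operatorname{Var}(V)=2\sum_\ell\mu_\ell^2\). For \(v>0\),
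\[
g'(v)=-\frac{e^{-v/4}}{2\sqrt{\pi v}},\qquad
g''(v)=\frac{e^{-v/4}}{8\sqrt\pi}\big(v^{-1/2}+2v^{-3/2}\big),
\]
so \(g''\) is positive and decreasing. The same is then true of the function \(R(v)=\int_0^1(1-t)\,g''\big((1-t)m+tv\big)\,dt\) in Taylor's formula
\[
g(v)=g(m)+g'(m)(v-m)+R(v)(v-m)^2 .
\]
Letting \(v\downarrow0\) here shows that \(m^2\sup R=1-g(m)+mg'(m)\le1-g(m)\). If instead we put \(v=V\) and take expectations, we obtain \eqref{eq:rate} and the lower bound in \eqref{eq:between}.

For the upper bound, convexity gives \(g(V)\le\sum_\ell(\mu_\ell/m)\,g(mY_\ell^2)\). Each \(g(mY_\ell^2)\) has expectation \(\prob(|Z|>\sqrt{m/2}\,|Y_\ell|)\), which equals the right-hand side of \eqref{eq:between} by the proof of Theorem~\ref{th:uni}. \(\square\)
\medskip

Thus, under \eqref{eq:leg}, the limiting formula never overestimates the acceptance rate. When the \(\mu_\ell\) are all equal, the rejection rate lies between \((1-2/d)(1-g(m))\) and \(1-g(m)\).

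\section{Conclusions}

For a Gaussian target at stationarity, the energy error of HMC has the same law as the energy increment of a random walk Metropolis step on a standard normal target, with proposal variances \(2\,\E(\Delta H_\ell)\). This uses only that the integrator acts linearly on each component and preserves area. Both theorems of \citet{calvo} are immediate consequences. In particular, the rule that the variance of the energy error is twice its mean holds exactly in every dimension after conditioning on \(V\), and the only role of the high-dimensional limit is to make \(V\) deterministic.

\end{document}
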